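# A SHORT PROOF OF THE EVALUATION COMPLEXITY BOUNDS FOR COMPOSITE MINIMIZATION AND A STEERED EXACT PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the evaluation bounds of Cartis, Gould, and Toint [*SIAM J. Optim.*, 21 (2011), pp. 1721–1739]. The setting is theirs: Lipschitz continuous first derivatives, a convex Lipschitz outer function, an objective bounded below, and radii or weights that change by bounded factors. One argument yields the $\mathcal{O}(\epsilon^{-2})$ bounds for both trust-region and quadratic-regularization minimization of a composite function, with no loss in the constants. For the exact penalty method, we show that steering forces the penalty parameter to grow geometrically. For bounded subproblem starting points, the cost is therefore $\mathcal{O}(\rho^2\epsilon^{-2})$, where $\rho$ is the last penalty parameter, rather than $\mathcal{O}(\rho^3\epsilon^{-2})$. If the major iterates are also bounded and $\rho=\mathcal{O}(\epsilon^{-1})$, this gives $\mathcal{O}(\epsilon^{-4})$ in place of $\mathcal{O}(\epsilon^{-5})$. The condition on $\rho$ is implicit in the original proof. A doubling search ensures it, and an example shows that some such condition is necessary.

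**Key words.** composite optimization, trust-region methods, quadratic regularization, exact penalty methods, steering, evaluation complexity

**AMS subject classifications.** 90C30, 90C26, 65K05, 90C60

## 1. Introduction.

We study the number of evaluations needed to find an approximate critical point of

$$\Phi_h(x):=f(x)+h(c(x)),\tag{1.1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ and $c:\mathbb{R}^n\to\mathbb{R}^m$ have Lipschitz continuous derivatives, $h$ is convex and Lipschitz continuous, and $\Phi_h$ is bounded below. Cartis, Gould, and Toint [3, Theorems 2.4 and 2.7] proved that $\mathcal{O}(\epsilon^{-2})$ evaluations suffice to reach accuracy $\epsilon$, both for a trust-region method and for a quadratic-regularization method. They then treated the problem

$$\min_{x\in\mathbb{R}^n} f(x)\quad\text{subject to}\quad c(x)=0,\tag{1.2}$$

with $f$ bounded below, by minimizing the exact penalty function

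$$\Phi(x,\rho):=f(x)+\rho\|c(x)\|\tag{1.3}$$

for values of $\rho$ selected by a steering rule [1]. Their bounds [3, Theorem 3.2], whose constants depend on the subproblem starting points, are $\mathcal{O}(\overline\rho^{\,3}\epsilon^{-2})$ if the penalty parameters stay below $\overline\rho$, and otherwise $\mathcal{O}(\epsilon^{-5})$ if the major iterates are bounded.

Several related analyses are available. Regularization alone has a brief analysis when criticality is measured by the scaled step [6, 11], and higher-order versions are treated in [4]. For smooth problems, the trust-region proof is shortened in [5] by changing the radius update, while [13] studies general conditions on such updates. Closest to our section 2 is Toint's nonlinear stepsize control [14], which covers both kinds of method. Grapiglia, Yuan, and Yuan [8] analyzed its complexity and treated composite problems. That framework relates steps to the current criticality through abstract conditions, which must then be verified for each method. For the penalty theorem, we know of no proof other than that in [3].

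Our proof rests on three observations.

1. A trust region of radius $\Delta$ acts like a regularization weight $\epsilon/\Delta$. Since this scaling uses the fixed tolerance, one test step gives the model decrease for both methods, without case distinctions on the size of the radius, weight, or criticality measure.
2. Steps in the null space of the Jacobian leave the linearized penalty term unchanged. This gives approximate Lagrange multipliers without subdifferential calculus.
3. The criticality measure of (1.3) is a maximum of affine functions of $\rho$. It follows that steering increases $\rho$ geometrically, so the subproblem costs telescope.

Other penalty schemes impose geometric growth by design (see, e.g., [7]). Here the algorithm asks only for an additive increase, and to our knowledge the third observation is new. It yields the single bound $\mathcal{O}(\rho^2\epsilon^{-2})$ in terms of the last parameter $\rho$, which improves both cases of [3, Theorem 3.2]. In the second case we state explicitly the condition $\rho=\mathcal{O}(\epsilon^{-1})$, which the proof in [3] uses without listing it as a hypothesis.

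The remaining ingredients are classical, and we prove them where they are used. They are the shortening of a step by convexity [1, Lemma 3.1], the bounding of the radius or weight by a Taylor estimate [2, 9], and the logarithmic count of rejected steps [2].

Section 2 treats (1.1). Section 3.1 gives three inequalities for the criticality measure of (1.3), section 3.2 proves the penalty bounds, and section 3.3 examines their hypotheses. Section 4 concludes.

## 2. Evaluation complexity of composite minimization.

We fix arbitrary norms on $\mathbb{R}^n$ and $\mathbb{R}^m$. The gradient $g$ of $f$ is measured in the dual norm $\|\cdot\|_*$, and the Jacobian $J$ of $c$ in the induced norm. With $x_k$ and $s_k$ denoting the iterates and trial steps, the assumptions are those of [3].

**AF.1** $f$ and $c$ are continuously differentiable on $\mathbb{R}^n$.

**AF.2** On every segment $[x_k,x_k+s_k]$, the maps $g$ and $J$ have Lipschitz constants $L_g\ge1$ and $L_J$ that do not depend on $k$.

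**AH.1** $h$ is convex and has Lipschitz constant $L_h$ on $\mathbb{R}^m$.

The linearized model, which is convex in $s$, and the criticality measure [1, 15] are

$$l(x,s):=f(x)+g(x)^Ts+h(c(x)+J(x)s),\qquad \Psi(x):=\max_{\|s\|\le1}\,[\,l(x,0)-l(x,s)\,].\tag{2.1}$$

Integrating $g$ and $J$ along $[x_k,x_k+s_k]$ shows that the linearization errors of $f$ and $c$ are at most $\frac12L_g\|s_k\|^2$ and $\frac12L_J\|s_k\|^2$. Hence, by AH.1,

$$\Phi_h(x_k+s_k)-l(x_k,s_k)\le L\|s_k\|^2,\qquad\text{where } L:=L_g+\tfrac12L_hL_J\ge1.\tag{2.2}$$

### 2.1. A common form for the two methods.

Given a weight $\sigma_k>0$, the trust-region (TR) and quadratic-regularization (QR) methods add to the model the respective terms

$$\text{(TR)}\quad w_k(s):=\begin{cases}0&\text{if }\|s\|\le\Delta_k:=\epsilon/\sigma_k,\\+\infty&\text{otherwise,}\end{cases}\qquad\quad\text{(QR)}\quad w_k(s):=\frac{\sigma_k}{2}\|s\|^2.$$

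> **Algorithm 2.1: Trust-region or regularized minimization of $\Phi_h$.**
>
> **Step 0: Initialization.** Choose $x_0$, $\epsilon\in(0,1]$, $0<\eta_1\le\eta_2<1$, and $1<\beta\le\alpha$. For QR, choose $\sigma_0>0$. For TR, choose $\Delta_0>0$ and put $\sigma_0=\epsilon/\Delta_0$.
>
> For $k=0,1,\dots$, as long as $\Psi(x_k)>\epsilon$:
>
> **Step 1: Trial step.** Let $s_k$ minimize $l(x_k,s)+w_k(s)$, and put
> $$\delta_k:=l(x_k,0)-l(x_k,s_k)-w_k(s_k).$$
>
> **Step 2: Acceptance test.** Put $r_k:=[\Phi_h(x_k)-\Phi_h(x_k+s_k)]/\delta_k$. If $r_k\ge\eta_1$, call the iteration *successful* and take $x_{k+1}=x_k+s_k$. Otherwise take $x_{k+1}=x_k$.
>
> **Step 3: Weight update.** Choose $\sigma_{k+1}\in(0,\alpha\sigma_k]$ such that
> $$\sigma_{k+1}\le\sigma_k\ \text{ if } r_k\ge\eta_2,\qquad \sigma_{k+1}\ge\beta\sigma_k\ \text{ if } r_k<\eta_1.$$

Both methods of [3] are instances of this algorithm. In the three cases $r_k\ge\eta_2$, $\eta_1\le r_k<\eta_2$, and $r_k<\eta_1$, they proceed as follows.

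- The TR method multiplies $\Delta_k$ by a factor in $[1,\infty)$, $[\gamma_2,1]$, and $[\gamma_1,\gamma_2]$, respectively, where $0<\gamma_1\le\gamma_2<1$. Thus $(\alpha,\beta)=(1/\gamma_1,1/\gamma_2)$.
- The QR method multiplies $\sigma_k$ by a factor in $(0,1]$, $[1,\gamma_1]$, and $[\gamma_1,\gamma_2]$, respectively, where $1<\gamma_1\le\gamma_2$. Thus $(\alpha,\beta)=(\gamma_2,\gamma_1)$.

To count unsuccessful iterations we require, for some $\gamma>1$, that

$$\sigma_{k+1}\ge\sigma_k/\gamma\quad\text{for all }k.\tag{2.3}$$

This is condition [3, (2.15)] with $\gamma=\gamma_3$ for TR, and [3, (2.32)] with $\gamma=1/\gamma_3$ for QR. After the evaluations at $x_0$, each iteration evaluates $f$ and $c$ once, and each successful iteration evaluates $g$ and $J$ once.

### 2.2. The complexity bound.

Put $(a,\Lambda):=(1,\,L/(1-\eta_2))$ for TR and $(a,\Lambda):=(\frac12,\,2L)$ for QR. In both cases $\Lambda\ge1$.

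**THEOREM 2.1.** *Suppose that AF.1, AF.2, and AH.1 hold and that $\Phi_h(x_k)\ge\Phi_h^{\rm low}$ for all $k$. Put $\kappa:=\max\{\sigma_0,\alpha\Lambda\}$. Then Algorithm 2.1 terminates, and its number $S$ of successful iterations satisfies*

$$S\le\frac{\kappa\,[\Phi_h(x_0)-\Phi_h^{\rm low}]}{a\,\eta_1\,\epsilon^2}.\tag{2.4}$$

*If (2.3) also holds, then its total number $N$ of iterations satisfies*

$$N\le\Big(1+\frac{\log\gamma}{\log\beta}\Big)S+\frac{\log(\kappa/\sigma_0)}{\log\beta}.\tag{2.5}$$

*Proof.* Consider any iteration $k$, and let $d$ attain the maximum defining $\Psi(x_k)>\epsilon$. Take any $\sigma\ge\max\{1,\sigma_k\}$ and put $t=\epsilon/\sigma\le1$. Convexity gives $l(x_k,0)-l(x_k,td)\ge t\epsilon$, while $t\le\epsilon/\sigma_k$ gives $w_k(td)\le(1-a)t\epsilon$. Comparing $s_k$ with $td$, we obtain

$$\delta_k\ge a\epsilon^2/\sigma>0\qquad\text{for every }\sigma\ge\max\{1,\sigma_k\}.\tag{2.6}$$

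Next, by (2.2) and $l(x_k,0)=\Phi_h(x_k)$,

$$(1-r_k)\delta_k=\Phi_h(x_k+s_k)-l(x_k,s_k)-w_k(s_k)\le L\|s_k\|^2-w_k(s_k).$$

Suppose that $\sigma_k\ge\Lambda$. For QR, the right-hand side is nonpositive. For TR, it is at most $L\epsilon^2/\sigma_k^2\le(1-\eta_2)\epsilon^2/\sigma_k\le(1-\eta_2)\delta_k$, by (2.6) with $\sigma=\sigma_k$. Hence $r_k\ge\eta_2$ and $\sigma_{k+1}\le\sigma_k$. If instead $\sigma_k<\Lambda$, then $\sigma_{k+1}\le\alpha\Lambda$. So no weight exceeds $\kappa$.

We may therefore take $\sigma=\kappa$ in (2.6). Every successful iteration then lowers $\Phi_h$ by at least $\eta_1a\epsilon^2/\kappa$, which proves (2.4). Every other iteration multiplies the weight by at least $\beta$, so only finitely many can occur in a row, and the algorithm terminates. Under (2.3), we have $\kappa\ge\sigma_N\ge\sigma_0\beta^{N-S}\gamma^{-S}$, and taking logarithms gives (2.5). □

Theorem 2.1 contains Theorems 2.4 and 2.7 of [3], including their constants. For QR, $\kappa=\max\{\sigma_0,\gamma_2(2L_g+L_hL_J)\}$ is the constant $\kappa_\sigma$ of [3], and (2.4)–(2.5) give the bounds defined by [3, (2.31) and (2.33)]. For TR, write $\kappa_L=(1-\eta_2)/L$. Then

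$$\kappa\le\frac1{\min\{\Delta_0,\gamma_1\kappa_L\}},\qquad\log\frac{\kappa}{\sigma_0}=\log\max\Big\{1,\frac{\Delta_0}{\gamma_1\kappa_L\epsilon}\Big\}\le\frac{\Delta_0}{\gamma_1\kappa_L\epsilon^2},$$

which gives the bounds defined by [3, (2.14), (2.16), and (2.17)].

## 3. The exact penalty method for problem (1.2).

Let $q(x,s):=\|c(x)\|-\|c(x)+J(x)s\|$. The measures (2.1) for $\Phi(\cdot,\rho)$ and for the constraint violation $\|c(\cdot)\|$ are, respectively,

$$\Psi_\rho(x)=\max_{\|s\|\le1}\,[-g(x)^Ts+\rho\,q(x,s)]\qquad\text{and}\qquad\theta(x)=\max_{\|s\|\le1}q(x,s).$$

Both are nonnegative, as $s=0$ shows.

### 3.1. Criticality measures and multipliers.

We need only the following three facts about these measures.

**LEMMA 3.1.** *Suppose that AF.1 holds. For all $x$ and all $\rho'\ge\rho>0$,*

$$\Psi_{\rho'}(x)\le\Psi_\rho(x)+(\rho'-\rho)\,\theta(x),\tag{3.1}$$

$$\rho\,\theta(x)\le\Psi_\rho(x)+\|g(x)\|_*,\tag{3.2}$$

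$$\|g(x)+J(x)^Ty\|_*\le\Psi_\rho(x)\quad\text{for some }y\in\mathbb{R}^m.\tag{3.3}$$

*Proof.* We omit the argument $x$. For every $s$ with $\|s\|\le1$,

$$-g^Ts+\rho\,q(s)\le\Psi_\rho.\tag{3.4}$$

Adding $(\rho'-\rho)q(s)\le(\rho'-\rho)\theta$ and maximizing over $s$ gives (3.1). Adding $g^Ts\le\|g\|_*$ instead gives (3.2).

If $Js=0$, then $q(s)=0$. So by (3.4), the functional $s\mapsto g^Ts$ has norm at most $\Psi_\rho$ on $\ker J$. Extend it to a functional $s\mapsto p^Ts$ of the same norm on $\mathbb{R}^n$. (For the Euclidean norm, $p$ is the orthogonal projection of $g$ onto $\ker J$. For other norms, such an extension exists by the Hahn–Banach theorem.) Then $p-g$ is orthogonal to $\ker J$, so it equals $J^Ty$ for some $y$, which gives (3.3). □

Inequality (3.3) proves [3, Theorem 3.1]. In the Euclidean case, $y$ is the usual least-squares multiplier [12]. The multiplier constructed in [3] also has norm at most $\rho$, but that property is neither part of the theorem nor needed for the complexity bounds.

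### 3.2. Complexity of the steered outer iteration.

We analyze Algorithm 3.1 of [3] without modification.

> **Algorithm 3.1: Exact penalty method with steering.**
>
> **Step 0: Initialization.** Choose $x_0$, $\epsilon\in(0,1]$, $\xi\in(0,1)$, $\rho_{-1}\ge1/\xi$, and $\tau>0$.
>
> For $k=0,1,\dots$:
>
> **Step 1: Steering.** Keep $\rho_k=\rho_{k-1}$ if this value of $\rho$ passes the test
> $$\Psi_\rho(x_k)\ge\xi\rho\,\theta(x_k).\tag{3.5}$$
> Otherwise select some $\rho_k\ge\rho_{k-1}+\tau$ that passes it.
>
> **Step 2: Subproblem.** From a starting point $x_k^{\rm s}$, apply Algorithm 2.1 to $\Phi(\cdot,\rho_k)$ to obtain $x_{k+1}$ with $\Psi_{\rho_k}(x_{k+1})\le\epsilon$.
>
> **Step 3: Stopping test.** If $\theta(x_{k+1})\le\epsilon$, return $x_{k+1}$.

Step 1 can always be carried out. The test is trivial when $\theta(x_k)=0$, and otherwise (3.2) shows that it is passed whenever

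$$\rho\ge\frac{\|g(x_k)\|_*}{(1-\xi)\,\theta(x_k)}.\tag{3.6}$$

By (3.3) and Steps 2 and 3, a returned point $x$ satisfies

$$\theta(x)\le\epsilon\qquad\text{and}\qquad\|g(x)+J(x)^Ty\|_*\le\epsilon\ \text{ for some }y.\tag{3.7}$$

It is thus an approximate KKT point of (1.2) if $\|c(x)\|\le\epsilon$, and an approximate infeasible critical point of $\|c(\cdot)\|$ otherwise. These are the two outcomes in [3, Theorem 3.2].

As in [3, (3.22)], the cost depends on the starting points. Given a lower bound $f_{\rm low}$ on $f$, we measure them by

$$G:=\sup_k\Big\{\frac{f(x_k^{\rm s})-f_{\rm low}}{\rho_k}+\|c(x_k^{\rm s})\|\Big\},\tag{3.8}$$

where $k$ ranges over the major iterations performed.

**THEOREM 3.2.** *Suppose that AF.1 holds and that $f\ge f_{\rm low}$ on $\mathbb{R}^n$. Suppose that all calls of Algorithm 2.1 satisfy AF.2 and (2.3), with common Lipschitz constants and algorithmic parameters (including $\Delta_0$ for TR and $\sigma_0$ for QR). Then, for every major iteration $K$ performed by Algorithm 3.1, iterations $0,\dots,K$ together require at most*

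$$\kappa_{ep}(1+G)\,\rho_K^2\,\epsilon^{-2}\tag{3.9}$$

*problem evaluations, where $\kappa_{ep}$ depends only on $L_g$, $L_J$, and the algorithmic parameters other than $\epsilon$. Moreover, the following hold.*

(i) *If $\rho_k\le\overline\rho$ for all $k$, then the algorithm returns a point satisfying (3.7) within $\kappa_{ep}(1+G)\,\overline\rho^{\,2}\epsilon^{-2}$ evaluations.*

(ii) *If $\|g(x_k)\|_*\le M$ for all $k$, as happens when the major iterates are bounded, then the algorithm returns a point satisfying (3.7), and every $\rho_k$, $k\ge0$, except possibly the last is less than $1+M/\epsilon$. If, in addition, the last is at most $\kappa_\rho/\epsilon$, then at most $\kappa_{ep}(1+G)\,\kappa_\rho^2\,\epsilon^{-4}$ evaluations are required.*

*Proof.* Apply Theorem 2.1 to subproblem $k$, with $L_h=\rho_k>1$ and $\Phi_h^{\rm low}=f_{\rm low}$. The initial gap is at most $G\rho_k$, while $\kappa=\mathcal{O}(\rho_k)$ and $\log(\kappa/\sigma_0)\le\kappa/\sigma_0=\mathcal{O}(\rho_k/\epsilon)$. Steps 1 and 3 need no new evaluations except at $x_0$. Hence major iteration $k$ is finite and costs at most $C(1+G)\rho_k^2\epsilon^{-2}$ evaluations, where $C$ depends only on $L_g$, $L_J$, and the parameters of Algorithm 2.1 other than $\epsilon$.

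If iteration $k\ge1$ is performed, then

$$\Psi_{\rho_{k-1}}(x_k)\le\epsilon<\theta(x_k).\tag{3.10}$$

The steering test, (3.1), and (3.10) give

$$1\le\xi\rho_k\le\frac{\Psi_{\rho_k}(x_k)}{\theta(x_k)}<1+\rho_k-\rho_{k-1}.\tag{3.11}$$

Thus $\rho_k>\rho_{k-1}$, and so $\rho_k-\rho_{k-1}\ge\tau$ by Step 1. With $\nu:=(1+1/\tau)/\xi>1$, inequality (3.11) now yields $\rho_k\le\nu(\rho_k-\rho_{k-1})$, and hence $\rho_k^2\le\nu(\rho_k^2-\rho_{k-1}^2)$. Summing, we obtain

$$\sum_{k=0}^K\rho_k^2\le\rho_0^2+\nu(\rho_K^2-\rho_0^2)\le\nu\rho_K^2,$$

which proves (3.9) with $\kappa_{ep}=\nu C$.

Since $\rho_k\ge\rho_0+k\tau$, the algorithm must stop in case (i). In case (ii), (3.2) and (3.10) give $\rho_{k-1}<1+M/\epsilon$ whenever iteration $k\ge1$ is performed, so again it must stop. Both evaluation bounds follow from (3.9). □

### 3.3. The starting points and the last penalty parameter.

The quantity $G$ is bounded independently of $\epsilon$ whenever the starting points lie in a fixed bounded set. For the two usual choices, $x_k^{\rm s}=x_0$ for all $k$ and $x_k^{\rm s}=x_k$ for all $k$, we have

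$$G\le f(x_0)-f_{\rm low}+\|c(x_0)\|.$$

Indeed, $[\Phi(x,\rho)-f_{\rm low}]/\rho$ increases neither during a subproblem nor when $\rho$ is raised. This normalization of a merit function is a standard device; see, e.g., [10, Lemma 3.1].

The proof of [3, Theorem 3.2(ii)] ends by applying case (i) with $\overline\rho=M/((1-\xi)\epsilon)$. It therefore takes the last parameter, too, to lie below this value, which is our condition with $\kappa_\rho=M/(1-\xi)$. By (3.9), the order $\epsilon^{-5}$ stated there holds even if the last parameter is only $\mathcal{O}(\epsilon^{-3/2})$.

The condition is easy to ensure. Suppose that, when an increase is needed, Step 1 takes the first of the values $2^j(\rho_{k-1}+\tau)$, $j=0,1,\dots$, that passes (3.5). Then $\rho_0$ does not depend on $\epsilon$. For $k\ge1$, (3.6) and (3.10) show that every rejected value is below $M/((1-\xi)\epsilon)$. Since $\rho_{k-1}<1+M/\epsilon$, it follows that

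$$\rho_k\le\frac1\epsilon\max\Big\{1+\tau+M,\ \frac{2M}{1-\xi}\Big\}.$$

On the other hand, no bound in terms of $\epsilon$ and the data alone can hold if Step 1 may overshoot arbitrarily. Take $n=m=1$ and

$$f(x)=(x-1)^2,\qquad c(x)=1+x^2,\qquad x_k^{\rm s}=x_0=\tfrac13,\qquad\xi=\tfrac12,\qquad\rho_{-1}=2.$$

Every major iterate satisfies $f(x)\le f(x_0)$ or $c(x)\le c(x_0)$, and so lies in $[-\frac13,\frac53]$. Since $\theta(x_0)=\frac23$ and $\Psi_\rho(x_0)=\frac23|\rho-2|$, the test fails for $\rho_{-1}$, and any $\rho_0\ge\max\{4,2+\tau\}$ may be selected. Then $\Psi_{\rho_0}(x_0)>1\ge\epsilon$. Up to a constant, the QR model at $x_0$ with weight $\sigma$ is

$$-\tfrac43s+\rho_0\big|\tfrac{10}9+\tfrac23s\big|+\tfrac\sigma2s^2.$$

Its minimizer is the kink $s=-\frac53$ as long as $\sigma\le(2\rho_0-4)/5$. This step increases both $f$ and $c$, so it is rejected. The first subproblem therefore takes at least $\log_\alpha\big((2\rho_0-4)/(5\sigma_0)\big)$ evaluations, which for fixed $\epsilon$ tends to infinity with $\rho_0$.

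## 4. Concluding remarks.

The five lemmas and four theorems of [3] have been replaced by one lemma and two theorems, none of which uses a result of that paper. The substitution $\sigma=\epsilon/\Delta$ removes one of the two parallel analyses, and the single test step in (2.6) replaces two model-decrease lemmas with two cases each. The null-space argument removes the optimality conditions for the subproblem, with their subgradients and their separate interior and boundary cases. Finally, (3.11) replaces the count of major iterations by a telescoping sum, and so saves a factor of $\rho$.

As in [3], we count only problem evaluations, solve the convex model problems exactly, and require $f$ to be bounded below on all of $\mathbb{R}^n$ in section 3. We make no claim that the order $\epsilon^{-4}$ in Theorem 3.2(ii) is sharp.

## REFERENCES

[1] R. H. Byrd, N. I. M. Gould, J. Nocedal, and R. A. Waltz, *On the convergence of successive linear-quadratic programming algorithms*, SIAM J. Optim., 16 (2005), pp. 471–489.

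[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization. Part II: Worst-case function- and derivative-evaluation complexity*, Math. Program., 130 (2011), pp. 295–319.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Strong Evaluation Complexity Bounds for Arbitrary-Order Optimization of Nonconvex Nonsmooth Composite Functions*, preprint, arXiv:2001.10802, 2020.

[5] F. E. Curtis, Z. Lubberts, and D. P. Robinson, *Concise Complexity Analyses for Trust-Region Methods*, preprint, arXiv:1802.07843, 2018.

[6] D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., 178 (2019), pp. 503–558.

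[7] L. El Bourkhissi and I. Necoara, *Complexity of Linearized Quadratic Penalty for Optimization with Nonlinear Equality Constraints*, preprint, arXiv:2402.15639, 2024.

[8] G. N. Grapiglia, J. Yuan, and Y. Yuan, *On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization*, Math. Program., 152 (2015), pp. 491–520.

[9] S. Gratton, A. Sartenaer, and Ph. L. Toint, *Recursive trust-region methods for multiscale nonlinear optimization*, SIAM J. Optim., 19 (2008), pp. 414–444.

[10] D. Li and J. Milz, *A Feasible-Direction-Type Method for Nonconvex Optimization with Infeasible Starts*, preprint, arXiv:2610.38842, 2026.

[11] Y. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw., 22 (2007), pp. 469–483.

[12] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer-Verlag, New York, 2006.

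[13] J. Rieussec and F. Bastin, *Structural Conditions on Trust-Region Radius Updates. Part I: First-Order Convergence and Complexity*, preprint, arXiv:2606.30202, 2026.

[14] Ph. L. Toint, *Nonlinear stepsize control, trust regions and regularizations for unconstrained optimization*, Optim. Methods Softw., 28 (2013), pp. 82–95.

[15] Y. Yuan, *Conditions for convergence of trust region algorithms for nonsmooth optimization*, Math. Program., 31 (1985), pp. 220–228.
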